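# Shuffling without Randomness: Optimal Deterministic Data Orders for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random reshuffling (RR) has better guarantees than deterministic, data-independent orders for stochastic gradient descent (SGD), by a factor that grows with the number $n$ of examples. We determine how much of this advantage requires randomness. We construct an explicit order, *Galois reshuffling*, from even-odd interleaving and block reversals. After $K$ epochs, its error is $O(K^{-6/7}+(nK^2)^{-1/3})$ on smooth nonconvex problems, $O(K^{-1}+(nK^2)^{-1/3})$ on convex problems, and $O(K^{-3}+(nK^2)^{-1})$ on strongly convex problems. The previous deterministic rates were $K^{-2/3}$, $K^{-2/3}$ and $K^{-2}$. For large $K$ the new rates equal those of RR, and they hold even if the data are chosen after the order. We prove matching lower bounds for every deterministic, data-independent order. In particular, the optimal nonconvex complexity of constant-step SGD with such an order is $\Theta(n\epsilon^{-7/3}+\sqrt n\,\epsilon^{-3})$. Finally, under Lipschitz Hessians and strong convexity, adding paired reversal makes the deterministic order strictly faster than constant-step RR when $\sqrt n\ll K\ll n$.

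## 1 Introduction

Most implementations of SGD visit each training example once per epoch, and the order of the visits affects the convergence rate. On smooth nonconvex problems, any order finds an $\epsilon$-stationary point with $O(n\epsilon^{-3})$ component gradients. Drawing a fresh uniform permutation in each epoch reduces this to $O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-3})$ (Mishchenko et al., 2020; Nguyen et al., 2021). Similar gaps occur for convex objectives.

Nguyen, Phan and Kalagnanam (2026) asked how better orders can be designed. They searched over deterministic permutation-generating programs and found a rule, APR, built from blocks, reversal and even-odd interleaving. Their analysis concerns a single epoch. It leaves open what convergence rate a designed order can achieve, and whether it can compete with RR.

We answer these questions for orders that are fixed before the data are seen. The table gives the rates with all problem constants fixed. The error is the squared gradient norm in the first row and the objective gap in the others. Logarithmic factors in earlier bounds are omitted.

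| Problem | Previous deterministic rate | Optimal deterministic rate (this paper) | RR, in expectation |
|---|---|---|---|
| Nonconvex | $K^{-2/3}$ | $\Theta\big(K^{-6/7}+(nK^2)^{-1/3}\big)$ | $K^{-1}+(nK^2)^{-1/3}$ |
| Convex | $K^{-2/3}$ | $\Theta\big(K^{-1}+(nK^2)^{-1/3}\big)$ | $\min\{(nK)^{-1/2},(nK^2)^{-1/3}\}$ |
| Strongly convex | $K^{-2}$ | $\Theta\big(K^{-3}+(nK^2)^{-1}\big)$ | $(nK^2)^{-1}$ |

**Contributions.**

- We give one explicit order, depending only on $n$, that attains all three rates with plain SGD. The bounds contain no logarithms and do not depend on the dimension.
- We prove that no deterministic, data-independent order does better. The lower bounds cover every convex combination of the iterates. They allow any constant step size up to the inverse smoothness constant, and epoch-dependent step sizes in the convex cases.
- We show that $\log_2(n/K)+O(1)$ random bits for the entire run are necessary and sufficient to recover the strongly convex noise term of RR when $K<n$.
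- We show that, under Lipschitz Hessians, the same order with paired reversal can be polynomially faster than RR.

### 1.1 Related Work

**Shuffling with random and arbitrary orders.** The earlier rates in the table are from Mishchenko et al. (2020), Ahn et al. (2020), Nguyen et al. (2021) and Liu (2026). Koloskova et al. (2024) and Liu and Zhou (2024) refine the guarantees for arbitrary orders without changing the exponents of $K$. Lower bounds for RR and for a repeated permutation appear in Safran and Shamir (2020) and Rajput et al. (2020). Cha et al. (2023) prove an $\Omega((nK)^{-2})$ strongly convex lower bound for all permutations. These results leave a gap of $n^2$ for deterministic orders, which we close.

**Designed orders.** Lu, Meng and De Sa (2022) and Mohtashami et al. (2022) relate convergence to partial sums of gradients. GraB (Lu, Guo and De Sa, 2022) makes these sums small by inspecting the gradients, so it lies outside the class studied here. The closest data-independent method is FlipFlop (Rajput et al., 2022), which alternates a permutation with its reverse. Its deterministic version has rate $\tilde O((nK)^{-2}+K^{-3})$ on quadratics. We know of no earlier deterministic, data-independent order that improves the second column of the table on the general classes.

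**Borrowed techniques.** Obtaining pairwise uniformity from finite-field multiplication is a standard device in universal hashing (Carter and Wegman, 1979). The dyadic decomposition of prefixes is the Rademacher–Menshov argument. Our one-epoch estimates, and the shifted iterates in the convex proof, follow Mishchenko et al. (2020). Converting oscillation into drift with an asymmetric piecewise quadratic is an idea of Rajput et al. (2020), developed by Cha et al. (2023). The cancellation under reversal is that of Rajput et al. (2022) and Nguyen et al. (2026). Li (2026) uses a related Taylor expansion in centered prefixes for RR.

## 2 Problem Setup and Background

Let $n\ge3$ and $F=\frac1n\sum_{i=1}^n f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient. In epoch $k=0,\dots,K-1$, SGD performs

$$w_{k,0}=w_k,\qquad w_{k,t}=w_{k,t-1}-\gamma_k\nabla f_{\pi_k(t)}(w_{k,t-1}),\qquad w_{k+1}=w_{k,n}.$$

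A *schedule* is a sequence of permutations $(\pi_k)$ fixed before the instance is chosen. RR with a fixed seed is an example. Throughout,

$$m:=\min\{K,n\},$$

and $\lesssim,\gtrsim$ hide absolute constants only.

For a family of vectors $z=(z_1,\dots,z_n)$ with mean $\bar z$, define the seminorm $|z|$ by $|z|^2=\frac1n\sum_i\|z_i-\bar z\|^2$. Write $\nabla f(w)=(\nabla f_i(w))_{i\le n}$. We use three standard classes, with no restriction on $d$.

- **(NC)** $F(w_0)-\inf F\le\Delta$, and $|\nabla f(w)|\le\sigma$ for all $w$.
- **(C)** Each $f_i$ is convex, and $F$ has a minimizer $w_*$ with $\|w_0-w_*\|\le D$ and $|\nabla f(w_*)|\le\sigma$.
- **(SC)** Condition (C) holds and $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

### 2.1 Galois Reshuffling: Interleaving and Block Reversal

Let $N$ be the power of two with $n<N\le2n$. Fix a primitive polynomial $P$ of degree $\log_2N$ over $\mathbb F_2$. Its coefficients, read in binary, form an integer $N+2c+1$ with $0\le c<N/2$. Let $\oplus$ denote bitwise exclusive or.

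> **Algorithm 1: Galois Reshuffling (GR)**
>
> 1. Set $A_0[t]=t$ for $0\le t<N$.
> 2. For $k=0,1,\dots$:
>    - Output as $\pi_k$ the list $A_k$ with entries outside $\{1,\dots,n\}$ deleted.
>    - For $0\le t<N/2$, set $A_{k+1}[t]=A_k[2t]$ and $A_{k+1}[N/2+t]=A_k[2(t\oplus c)+1]$.

The update costs $O(n)$ operations. It is an even-odd interleaving followed by the rearrangement $t\mapsto t\oplus c$ of the second half. This rearrangement is a composition of block reversals, because $t\mapsto t\oplus(2^j-1)$ reverses every aligned block of length $2^j$. For $n=7$ and $P=X^3+X+1$, the first orders are

$$(1,2,3,4,5,6,7),\qquad(2,4,6,3,1,7,5),\qquad(4,3,7,6,2,5,1).$$

Identify $\{0,\dots,N-1\}$ with the field $\mathbb F_2[X]/(P)$ through binary digits. The update then reads $A_{k+1}[t]=A_k[X\cdot t]$, so

$$A_k[t]=X^k\cdot t.\tag{1}$$

Since $P$ is primitive, $X^k$ takes every nonzero value exactly once in any $N-1$ consecutive epochs.

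### 2.2 Prefix Energy: Measuring an Order

For a permutation $\pi$, define

$$S_t=\sum_{j\le t}(z_{\pi(j)}-\bar z),\qquad E_\pi(z)=\frac1{n^3}\sum_{t=0}^{n-1}\|S_t\|^2.$$

Then $S_0=S_n=0$, $\sqrt{E_\pi}$ is a seminorm, and $E_\pi(z)\le|z|^2$ by Cauchy–Schwarz. A uniform permutation has expected energy of order $|z|^2/n$. In contrast, every fixed permutation has energy of order $|z|^2$ for some $z$.

A schedule therefore cannot make every epoch good. The aim is to prevent the same data from being bad for many epochs.

## 3 Advantages and Limits of Deterministic Shuffling

We state the combinatorial property of GR first, followed by the upper bounds, the lower bounds, and the effect of reversal. Appendix A contains the proofs.

### 3.1 Prefix-Variance Reduction by Galois Reshuffling

Write $E_k=E_{\pi_k}$ for the GR permutations.

**Lemma 3.1.** *Let $z^0,\dots,z^{K-1}$ be arbitrary families with $|z^k|\le\nu$. Then*

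$$\sum_{k<K}E_k(z^k)\le\frac{48\nu^2K}{m}+48\nu\sum_{k<K-1}|z^{k+1}-z^k|.$$

**Proof.** See Appendix A.1. ∎

For fixed data, $n$ epochs of GR together cost at most a constant times one worst-case epoch. The second term accounts for gradients that change during training. The lemma requires no independence, so $z^k$ may depend on the trajectory.

### 3.2 Convergence Rates

Define

$$\mathcal R=\Big(\frac{L\Delta}{K}\Big)^{6/7}\sigma^{2/7}+\Big(\frac{L\Delta\sigma}{K\sqrt m}\Big)^{2/3}.$$

**Theorem 3.2 (Nonconvex).** *Under (NC), GR with constant step $\gamma=\tau/(nL)$, $0<\tau\le1/4$, satisfies*

$$\frac1K\sum_{k<K}\|\nabla F(w_k)\|^2\lesssim\frac{L\Delta}{\tau K}+\frac{\tau^2\sigma^2}{m}+\tau^6\sigma^2.$$

*For a suitable $\tau$, the right side is $\lesssim L\Delta/K+\mathcal R$.*

**Proof.** See Appendix A.2. ∎

**Theorem 3.3 (Convex).** *Under (C), run GR with constant step $\gamma=\eta/n$, where $0<\eta\le\sqrt m/(14L)$. The average $\bar w$ of the $nK$ points at which gradients are evaluated satisfies*

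$$F(\bar w)-F(w_*)\le\frac{2D^2}{\eta K}+\frac{384\,\eta^2L\sigma^2}{m}.$$

*For a suitable $\eta$, this is $\lesssim \dfrac{LD^2}{K\sqrt m}+\Big(\dfrac{L\sigma^2D^4}{K^2m}\Big)^{1/3}$.*

**Proof.** See Appendix A.3. ∎

The admissible step exceeds the usual deterministic threshold $1/(nL)$ by a factor of order $\sqrt m$.

**Theorem 3.4 (Strongly convex).** *Under (SC), let $k_0=\lfloor K/2\rfloor$ and $j_k=36\kappa+(k-k_0)_+$. Run GR with $\gamma_k=18/(\mu nj_k)$. Let $\hat w$ be the average of $w_{k_0},\dots,w_{K-1}$ with weights proportional to $(j_k-1)(j_k-2)$. Then*

$$F(\hat w)-F(w_*)\lesssim LD^2e^{-K/(12\kappa)}+\frac{L\sigma^2}{\mu^2m(K+\kappa)^2}.$$

**Proof.** See Appendix A.4. ∎

### 3.3 Sharpness over All Schedules

**Theorem 3.5 (Convex lower bounds).** *Fix any schedule and any steps $\gamma_k\in(0,1/L]$. If $\kappa\ge24$, there is an instance of (SC) in dimension $n+1$ on which every convex combination $\hat w$ of the iterates $w_{k,t}$ satisfies*

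$$F(\hat w)-F(w_*)\gtrsim\min\Big\{\mu D^2,\ \frac{L\sigma^2}{\mu^2m(K+\kappa)^2}\Big\}.$$

*There is also an instance of (C) on which every such $\hat w$ satisfies*

$$F(\hat w)-F(w_*)\gtrsim\min\Big\{LD^2,\ \Big(\frac{L\sigma^2D^4}{K^2m}\Big)^{1/3},\ \frac{\sigma^2}{Lm}\Big\}.$$

*Suppose instead that each epoch has its own list of $J$ prescribed permutations, and an arbitrary rule selects one. Then both bounds hold with $m$ replaced by $\min\{JK,n\}$.*

**Proof.** See Appendix A.6. ∎

APR with fixed seeds has at most three candidates per epoch. Its loss feedback therefore cannot improve on GR in these worst-case rates.

A data-independent rule that uses $b$ random bits has $J\le2^b$. Conversely, start GR at epoch $jK$, with $j$ uniform on $\{0,\dots,J-1\}$. Lemma 3.1, applied to $JK$ epochs, bounds the expected total energy of $\nabla f(w_*)$ by $48\sigma^2K/\min\{JK,n\}$. This total is the only property of the order used in Theorem 3.4, and it enters linearly. Hence, for $K<n$, recovering the RR noise term takes $\log_2(n/K)$ bits, up to an additive constant.

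**Theorem 3.6 (Nonconvex lower bound).** *Let $K\ge L\Delta/\sigma^2$. Fix any schedule and any constant step $\gamma\in(0,1/L]$. There is an instance of (NC), in dimension at most $4n+2$, on which every convex combination $\hat w$ of the iterates satisfies*

$$\|\nabla F(\hat w)\|^2\gtrsim\min\{L\Delta,\mathcal R\}.$$

**Proof.** See Appendix A.7. ∎

In this range $L\Delta/K\le\mathcal R$, and $\|\nabla F(w_0)\|^2\le2L\Delta$ always holds. Theorems 3.2 and 3.6 therefore match in every parameter:

$$\inf_{\text{schedule},\ \gamma\le1/L}\ \ \sup_{\rm(NC)}\ \ \min_{k}\|\nabla F(w_k)\|^2\asymp\min\{L\Delta,\mathcal R\}.$$

For fixed $L,\Delta,\sigma$, this is a complexity of $\Theta(n\epsilon^{-7/3}+\sqrt n\,\epsilon^{-3})$ component gradients.

The exponent $7/3$ arises because a nonconvex problem can gradually replace its gradient noise as the iterate moves. It can thus keep adapting to the next stretch of the schedule. Smoothness limits the speed of this adaptation, and the second term of Lemma 3.1 captures that limit.

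### 3.4 Beating Random Reshuffling by Paired Reversal

Let $\mathrm{Rev}(\pi)(t)=\pi(n+1-t)$. We apply reversal sequentially, as in FlipFlop, so the method remains plain SGD.

**Theorem 3.7.** *Assume (NC), and let each $f_i$ have a $\rho$-Lipschitz Hessian. For even $K$, use the schedule $\pi_0,\mathrm{Rev}(\pi_0),\pi_1,\mathrm{Rev}(\pi_1),\dots$ formed from GR. Treat the problem constants as fixed.*

*(a) For a suitable constant step,*

$$\frac2K\sum_{k<K/2}\|\nabla F(w_{2k})\|^2=O\big((nK)^{-2/3}+(nK^4)^{-1/5}+K^{-10/11}\big).$$

*(b) If $F$ is also $\mu$-strongly convex and $K/\log(nK)$ is sufficiently large, a suitable constant step gives*

$$F(w_K)-F(w_*)=\tilde O\big((nK)^{-2}+K^{-5}\big).$$

**Proof.** See Appendix A.8. ∎

For even $n$, Safran and Shamir (2020) show that the last iterate of RR has expected error $\Omega(1/(nK^3))$ for every constant step. Their instance for this term has components $\frac\mu2x^2\pm\sigma x$, and so satisfies the assumptions of part (b). The deterministic schedule is thus strictly faster in the worst case when $\sqrt n\ll K\ll n$, up to logarithms. At $K=n^{2/3}$, the errors are $\tilde O(n^{-10/3})$ and $\Omega(n^{-3})$.

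## 4 Conclusion

One explicit schedule is minimax optimal among deterministic, data-independent orders in the three standard smooth settings. It reaches the rates of RR after order $n$ epochs on convex problems and order $n^{7/4}$ epochs on nonconvex problems. With fewer epochs, every schedule is provably slower than RR in the worst case.

The lower bounds use dimension of order $n$, and they do not cover step sizes that change within an epoch. The nonconvex lower bound assumes a constant step. We do not prove optimality of Theorem 3.7, or of Theorem 3.3 when $\sigma=0$. The results are theoretical, and the empirical behavior of GR remains to be studied.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

**Step 1: Block sums.** Fix a family $z$ and center it. Extend it by zeros to $\{0,\dots,N-1\}$, and put $Q=\sum_i\|z_i\|^2=n|z|^2$. Consider $N-1$ consecutive epochs, and cut each list $A_k$ into aligned blocks of length $2^j$.

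By (1), distinct entries $i,i'$ share a block exactly when $X^{-k}\cdot(i\oplus i')<2^j$ as an integer. This happens in exactly $2^j-1$ of the epochs. Since $\sum_{i\ne i'}\langle z_i,z_{i'}\rangle=-Q$,

$$\sum_k\sum_{\text{blocks }B}\Big\|\sum_{i\in B}z_i\Big\|^2=(N-1)Q-(2^j-1)Q\le NQ.\tag{2}$$

**Step 2: Prefix sums.** For $0\le t<N$, the first $t$ entries of $A_k$ split into aligned blocks, one of length $2^j$ for each nonzero binary digit $j$ of $t$. Let $Y_j(k,t)$ be the sum over that block, and zero if the digit vanishes. Each block of length $2^j$ is used by at most $2^j$ values of $t$. So (2) gives $\sum_{k,t}\|Y_j(k,t)\|^2\le2^jNQ$. By Minkowski's inequality,

$$\Big(\sum_{k,t}\Big\|\sum_jY_j(k,t)\Big\|^2\Big)^{1/2}\le\sum_{2^j<N}\sqrt{2^jNQ}\le(1+\sqrt2)N\sqrt Q.$$

The prefixes $S_0,\dots,S_{n-1}$ of $\pi_k$ occur at distinct positions among these padded prefixes. Since $n\le N-1$ and $N\le2n$, every interval $I$ of at most $n$ epochs satisfies

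$$\sum_{k\in I}E_k(z)\le24|z|^2.\tag{3}$$

**Step 3: Changing families.** For such an interval $I=\{a,\dots,b\}$, put $\mathcal E_k=E_a+\dots+E_k$. By (3), $\sqrt{\mathcal E_k}$ is a seminorm bounded by $\sqrt{24}\,|\cdot|$. Hence $\mathcal E_k(z)-\mathcal E_k(z')\le24(|z|+|z'|)|z-z'|$. Summation by parts gives

$$\sum_{k=a}^bE_k(z^k)=\mathcal E_b(z^b)+\sum_{k=a}^{b-1}\big(\mathcal E_k(z^k)-\mathcal E_k(z^{k+1})\big)\le24\nu^2+48\nu\sum_{k=a}^{b-1}|z^{k+1}-z^k|.$$

Partition the epochs into $\lceil K/n\rceil\le2K/m$ such intervals and add the bounds. ∎

### A.2 Proof of Theorem 3.2

**Step 1: One epoch.** Let $x_0,\dots,x_n$ be the iterates of epoch $k$. Put

$$\eta=\gamma n,\qquad G=\|\nabla F(x_0)\|,\qquad E=E_k(\nabla f(x_0)),\qquad V=\frac1n\sum_{t<n}\|x_t-x_0\|^2.$$

Let $S_t$ be the centered prefixes of $\nabla f(x_0)$. By smoothness,

$$\|x_t-x_0+\gamma S_t\|\le\eta G+\gamma L\sum_{j<n}\|x_j-x_0\|\le\eta G+\tau\sqrt V.\tag{4}$$

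The root mean square of $\gamma\|S_t\|$ is $\eta\sqrt E$. Since $\tau\le1/4$, we obtain

$$\sqrt V\le\tfrac43\eta(G+\sqrt E).\tag{5}$$

Write $w_{k+1}=w_k-\eta d_k$. Then $\|d_k-\nabla F(w_k)\|\le L\sqrt V$, and therefore

$$\|d_k-\nabla F(w_k)\|^2\le\tfrac12G^2+\delta+\beta E,\tag{6}$$

with $\delta=0$ and $\beta=4\tau^2$. We keep $\delta$ and $\beta$ general for use in Appendix A.8.

**Step 2: Descent.** Smoothness of $F$ and (6) give

$$\begin{aligned}F(w_{k+1})&\le F(w_k)-\frac\eta2\Big(G^2+(1-\tau)\|d_k\|^2-\|d_k-\nabla F(w_k)\|^2\Big)\\&\le F(w_k)-\frac\eta4G^2-\frac{3\eta}8\|d_k\|^2+\frac\eta2(\delta+\beta E).\end{aligned}\tag{7}$$

Apply Lemma 3.1 with $z^k=\nabla f(w_k)$, using $|z^{k+1}-z^k|\le\tau\|d_k\|$. Sum (7), and absorb the variation term through

$$96\beta\sigma\tau\|d_k\|-\tfrac32\|d_k\|^2\le1536\beta^2\tau^2\sigma^2.$$

This yields

$$\frac1K\sum_{k<K}\|\nabla F(w_k)\|^2\le\frac{4\Delta}{\eta K}+2\delta+\frac{96\beta\sigma^2}{m}+1536\beta^2\tau^2\sigma^2,\tag{8}$$

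which is the first claim. For the second, put $a=L\Delta/K$ and take

$$\tau=\min\{1/4,\ (am/\sigma^2)^{1/3},\ (a/\sigma^2)^{1/7}\}.\qquad∎$$

### A.3 Proof of Theorem 3.3

Number all steps consecutively: $x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t)$ for $0\le t<T=nK$. Define

$$\phi_i(x)=f_i(x)-f_i(w_*)-\langle\nabla f_i(w_*),x-w_*\rangle.$$

These functions are convex, $L$-smooth and minimized at $w_*$ with value zero. Their mean is $F-F(w_*)$. The standard inequalities for smooth convex functions give

$$\|\nabla\phi_i(x)\|^2\le2L\phi_i(x),\qquad\langle\nabla\phi_i(x),x-w_*\rangle\ge\phi_i(x)+\frac{\|\nabla\phi_i(x)\|^2}{2L}.\tag{9}$$

For any family $z$, the running sums $Z_t=\sum_{j<t}(z_{i_j}-\bar z)$ vanish at epoch boundaries. Lemma 3.1 therefore gives

$$\frac1T\sum_{t=0}^T\|Z_t\|^2\le\Lambda|z|^2,\qquad\Lambda=48n^2/m.\tag{10}$$

**Step 1: Losses along the trajectory.** Let $S_t$ be the running sums of $\nabla f(w_*)$. Put $g_t=\nabla\phi_{i_t}(x_t)$ and $y_t=x_t-w_*+\gamma S_t$. Then $y_{t+1}=y_t-\gamma g_t$. Expand the square, and use (9), $\gamma\le1/(2L)$, and

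$$2\gamma^2\|g_t\|\|S_t\|\le\frac{\gamma}{2L}\|g_t\|^2+2\gamma^3L\|S_t\|^2.$$

The result is

$$\|y_{t+1}\|^2\le\|y_t\|^2-2\gamma\phi_{i_t}(x_t)+2\gamma^3L\|S_t\|^2.\tag{11}$$

Consequently,

$$\bar\phi:=\frac1T\sum_{t<T}\phi_{i_t}(x_t)\le\frac{D^2}{2\gamma T}+\gamma^2L\Lambda\sigma^2.\tag{12}$$

**Step 2: Loss at the average.** Put $e=F(\bar w)-F(w_*)$ and $z_i=\nabla\phi_i(\bar w)$. By (9), $|z|^2\le2Le$. Convexity gives $e\le\bar\phi+\frac1T\sum_t\langle z_{i_t},\bar w-x_t\rangle$.

Both $\sum_t(\bar w-x_t)$ and $\sum_t(z_{i_t}-\bar z)$ vanish. Summation by parts then gives

$$\begin{aligned}\sum_t\langle z_{i_t},\bar w-x_t\rangle&=-\sum_t\langle z_{i_t}-\bar z,y_t-\gamma S_t\rangle\\&=-\gamma\sum_t\langle Z_{t+1},g_t\rangle+\gamma\sum_t\langle z_{i_t}-\bar z,S_t\rangle.\end{aligned}$$

Inequality (10) holds for every family, including this one. By Cauchy–Schwarz,

$$e\le\bar\phi+\gamma\sqrt{2L\Lambda e}\,\Big(\sqrt{2L\bar\phi}+\sigma\Big).$$

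Hence $e\le(2+8\gamma^2L^2\Lambda)\bar\phi+4\gamma^2L\Lambda\sigma^2$. The step condition gives $8\gamma^2L^2\Lambda\le2$, and (12) proves the first claim. For the second, take

$$\eta=\min\big\{\sqrt m/(14L),\ (D^2m/(L\sigma^2K))^{1/3}\big\}.\qquad∎$$

### A.4 Proof of Theorem 3.4

Put $\eta_k=n\gamma_k\le1/(2L)$, and write

$$r_k=\|w_k-w_*\|^2,\qquad e_k=F(w_k)-F(w_*),\qquad E_k^*=E_k(\nabla f(w_*)).$$

**Step 1: One epoch.** Use the notation of Appendix A.3 within epoch $k$, and let $\Phi=\sum_t\phi_{i_t}(x_t)$. Smoothness and (9) give

$$\phi_{i_t}(w_k)\le2\phi_{i_t}(x_t)+L\|x_t-w_k\|^2,\qquad\|x_t-w_k\|^2\le4\gamma_k^2nL\Phi+2\gamma_k^2\|S_t\|^2.$$

Thus $ne_k\le3\Phi+2\gamma_k^2L\sum_t\|S_t\|^2$. Summing (11) over the epoch yields

$$r_{k+1}\le r_k-\tfrac23\eta_ke_k+4\eta_k^3LE_k^*.\tag{13}$$

**Step 2: The two phases.** Let $\Sigma=\sum_{k<K}E_k^*$, and recall that $e_k\ge\mu r_k/2$. For $k<k_0$ we have $\eta_k=1/(2L)$, so

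$$r_{k_0}\le e^{-k_0/(6\kappa)}D^2+\Sigma/(2L^2).$$

For $k\ge k_0$, use $\frac23e_k\ge\frac13e_k+\frac\mu6r_k$ in (13):

$$\tfrac13e_k\le\frac\mu{18}\big((j_k-3)r_k-j_kr_{k+1}\big)+4\eta_k^2LE_k^*.$$

After multiplication by $(j_k-1)(j_k-2)$, the distance terms telescope. Therefore

$$\sum_{k=k_0}^{K-1}(j_k-1)(j_k-2)e_k\lesssim\mu\kappa^3r_{k_0}+\frac{L\Sigma}{\mu^2}\lesssim\mu\kappa^3D^2e^{-K/(12\kappa)}+\frac{L\Sigma}{\mu^2}.$$

The total weight is $\gtrsim K(K+\kappa)^2$, and $\Sigma\le48\sigma^2K/m$ by Lemma 3.1. Jensen's inequality completes the proof. ∎

### A.5 Two Lemmas for the Lower Bounds

Set $\ell=L/24$. For an epoch with step $\gamma\le1/L$, let

$$p(\gamma)=\min\{n,\lfloor1/(4\gamma\ell)\rfloor\}.$$

Cut the epoch into $\lceil n/p(\gamma)\rceil$ consecutive *windows* whose lengths differ by at most one. Since $1/(4\gamma\ell)\ge6$, each length $q$ satisfies $\max\{3,p(\gamma)/2\}\le q\le p(\gamma)$. Moreover,

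$$\gamma p(\gamma)\ell\le\tfrac14,\qquad\text{and}\qquad\gamma p(\gamma)\ell\ge\tfrac15\ \text{ if }p(\gamma)<n.\tag{14}$$

For a window of length $q$, let $\omega_t=\sin(2\pi t/q)$, where $\pi$ now denotes the usual constant. Then $\omega_0=\omega_q=0$, $\sum_{t=1}^q\omega_t=0$ and $\sum_{t=1}^q\omega_t^2=q/2$.

The first lemma constructs noise that is effective on all prescribed windows, while its partial sums remain controlled everywhere.

**Lemma A.1.** *Consider finitely many lists $(i_1,\dots,i_q)$ of distinct indices, with $3\le q\le p$. Suppose each index occurs in at most $M$ lists. There are $z_1,\dots,z_n\in\mathbb R^n$ with sum zero such that:*

1. *$\|z_i\|^2\le\min\{M,p\}$ for all $i$;*
2. *$\|\sum_ic_iz_i\|^2\le p\sum_ic_i^2$ for all $c\in\mathbb R^n$;*
3. *$\|\sum_{t=1}^q\omega_tz_{i_t}\|\ge q/3$ for each list.*

**Proof.** For a list $W$, let $a_W\in\mathbb R^n$ have entry $\omega_t$ at $i_t$ and zeros elsewhere. Define

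$$A=\sum_Wa_Wa_W^\top,\qquad Z=A(I+A/p)^{-1}=p\big(I-(I+A/p)^{-1}\big).$$

Let $z_i$ be the $i$th column of $Z^{1/2}$. The columns sum to zero because $A\mathbf1=0$. The relations $Z\preceq A$, $Z\preceq pI$ and $A_{ii}\le M$ give the first two properties.

Inversion reverses the order of positive definite matrices. Hence $A\succeq a_Wa_W^\top$ implies

$$Z\succeq\frac{a_Wa_W^\top}{1+\|a_W\|^2/p}.$$

Thus $a_W^\top Za_W\ge q^2/6$, which gives the third property. ∎

The second lemma converts this noise into a drift of fixed sign. For $0<\mu\le\ell$, a vector $u$ and a scalar $v$, define

$$\mathcal C=\{(u,v):\sqrt\ell\,\|u\|\le\sqrt\mu\,v\},\qquad U(u,v)=\frac\mu2(\|u\|^2+v^2)+\frac{\ell+\mu}2\operatorname{dist}((u,v),\mathcal C)^2.$$

Half the squared distance to a closed convex set is convex and $1$-smooth. So $U$ is $\mu$-strongly convex and $3\ell$-smooth, with minimum zero at the origin.

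**Lemma A.2.** *Let $q\ge3$, $h=\gamma q\le1/(4\ell)$ and $v_0>0$. Suppose that, for $1\le t\le q$,*

$$(u_t,v_t)=(u_{t-1},v_{t-1})-\gamma\nabla U(u_{t-1},v_{t-1})-\gamma(\zeta_t,0).$$

*Then $v_t\ge\frac34v_0$, and $u_t=(1-\gamma\lambda_t)u_{t-1}-\gamma\zeta_t$ for scalars $\lambda_t\in[\mu,2\ell]$. If also*

$$\Big\|\sum_{t=1}^q\omega_t\zeta_t\Big\|\ge\frac{\alpha q}3,\tag{15}$$

*then*

$$v_q\ge(1-2h\mu)v_0+Bh^2,\qquad B=\frac{\alpha\sqrt{\ell\mu}}{42}.\tag{16}$$

**Proof.** For $v>0$, the distance term of $U$ equals $\frac12(\sqrt\ell\|u\|-\sqrt\mu v)_+^2$. Hence $\nabla_uU=\lambda u$ with $\lambda\in[\mu,2\ell]$, and

$$\partial_vU\le\min\{\mu v,\ 2\mu v-\sqrt{\ell\mu}\,\|u\|\}.$$

The first bound gives $v_t\ge(1-\gamma\mu)^tv_0\ge\frac34v_0$. The second, together with $(1-2\gamma\mu)^q\ge1-2h\mu\ge\frac12$, gives

$$v_q\ge(1-2h\mu)v_0+\frac{\gamma\sqrt{\ell\mu}}2\sum_{t=1}^q\|u_{t-1}\|.$$

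Summation by parts in the recursion for $u_t$ gives

$$\gamma\sum_{t=1}^q\omega_t\zeta_t=\sum_{t=1}^q(\omega_t-\omega_{t-1}-\gamma\lambda_t\omega_t)u_{t-1}.$$

Each coefficient has absolute value at most $(2\pi+\frac12)/q\le7/q$. Thus (15) implies $\sum_t\|u_{t-1}\|\ge\gamma\alpha q^2/21$, and (16) follows. ∎

### A.6 Proof of Theorem 3.5

**Step 1: The instance.** Apply Lemma A.1 to all windows of all epochs, with $p=n$ and $M=K$. Put $\alpha=\sigma/\sqrt m$ and

$$f_i(u,v)=U(u,v)+\alpha\langle z_i,u\rangle.$$

Then $F=U$ and $\|\nabla f_i-\nabla F\|\le\sigma$ everywhere. Every window satisfies (15). Start at $(0,\bar v)$, where

$$\bar v=\min\Big\{D,\ \frac{B}{2\mu^2K},\ \frac{B}{20\mu\ell}\Big\}.$$

**Step 2: The last coordinate stays large.** We claim that $v\ge b_k:=\bar v(1-k/(2K))$ at the start of epoch $k$. If the epoch is a single window, (16) bounds its final value below by

$$b_k-2h\mu b_k+Bh^2\ge b_k-\mu^2b_k^2/B\ge b_{k+1}.$$

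If it has several windows, (14) gives $h\ge1/(10\ell)$ for each. Then $Bh\ge2\mu b_k$, so each window preserves $v\ge b_k$. This proves the claim.

By Lemma A.2, all iterates have $v\ge3\bar v/8$, and so do their convex combinations. Strong convexity gives

$$F(\hat w)-F(w_*)\gtrsim\mu\bar v^2\gtrsim\min\Big\{\mu D^2,\ \frac{L\sigma^2}{\mu^2K^2m},\ \frac{\sigma^2}{Lm}\Big\}.$$

This proves the first bound. For the second, choose

$$\mu=\min\{\ell,\ (L\sigma^2/(D^2K^2m))^{1/3}\}.$$

With $J$ candidates per epoch, include the windows of all candidates and take $M=JK$. The argument then applies to every sequence of choices. ∎

### A.7 Proof of Theorem 3.6

Put $\eta=\gamma n$ and $a=L\Delta/K\le\sigma^2$. Define

$$\mathcal R_1=a^{6/7}\sigma^{2/7},\qquad\mathcal R_2=(a\sigma)^{2/3}m^{-1/3},\qquad\epsilon^2=c_0\min\{L\Delta,\max\{\mathcal R_1,\mathcal R_2\}\}.$$

The small absolute constant $c_0\le1$ is chosen last. We construct an instance with $\|\nabla F(\hat w)\|\ge\epsilon$. We use the $\ell$-smooth function

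$$\psi_{s,Y}(y)=-sy+\tfrac\ell2(y-Y)_+^2,\qquad\psi_{s,Y}(0)-\inf\psi_{s,Y}=sY+\frac{s^2}{2\ell}.$$

**Step 1: Small steps.** Suppose $\eta K\epsilon^2\le\Delta/2$. Take every $f_i=\psi_{\epsilon,\eta K\epsilon}$ and start at zero. The initial gap is at most $\Delta$, and all iterates lie in the region of slope $-\epsilon$. This settles the case.

From now on, assume $\eta K\epsilon^2>\Delta/2$. Set

$$p=p(\gamma),\qquad\theta=\gamma p\ell,\qquad\xi=\max\{1,\epsilon^2/a\},\qquad\alpha=336\epsilon/\theta.$$

If $p=n$, then $\theta=\eta L/24>a/(48\epsilon^2)$. Together with (14), this gives $1/(48\xi)\le\theta\le1/4$ in all cases.

Use $U$ with $\mu=\ell$, and start at $u=0$, $v=2\epsilon/\ell$. The initial value of $U$ is $2\epsilon^2/\ell\le\Delta/4$. Every window has $h\ge\theta/(2\ell)$, so $Bh\ge4\epsilon$. By (16), a window satisfying (15) preserves $v\ge2\epsilon/\ell$.

If every window satisfies (15), then $v\ge3\epsilon/(2\ell)$ on the convex hull of the iterates. Strong convexity then gives $\|\nabla U\|\ge\ell v\ge\epsilon$ there. It remains to enforce (15) within the class (NC).

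**Step 2: Fixed noise.** Suppose $\mathcal R_2\ge\mathcal R_1$. Then $m\le(\sigma^2/a)^{4/7}\le\sigma^2/a$, so $\mathcal R_2\le\sigma^2/m$. Consequently,

$$\epsilon\xi=\max\{\epsilon,\epsilon^3/a\}\le\sqrt{c_0}\,\sigma/\sqrt m.$$

Apply Lemma A.1 to all windows with $M=K$, and set $f_i=U+\alpha\langle z_i,u\rangle$. Then (15) always holds, and $\alpha\|z_i\|\lesssim\epsilon\xi\sqrt m\le\sqrt{c_0}\,\sigma$. For small $c_0$, this is an instance of (NC).

**Step 3: Noise that changes with position.** Suppose $\mathcal R_1>\mathcal R_2$. Since $\mathcal R_1\le\sigma^2$,

$$\epsilon\xi^3=\max\{\epsilon,\epsilon^7/a^3\}\le\sqrt{c_0}\,\sigma.$$

We add a coordinate $y$, started at zero, that acts as a clock. For a large absolute constant $C_1\ge1$, define

$$M=\lceil(C_1\xi/\theta)^2\rceil,\quad\nu=\alpha\sqrt M,\quad s=\sqrt{\frac{\Delta}{4\eta K}},\quad r=M\eta s,\quad R=105\gamma p\alpha.$$

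Here $s\le\epsilon\le\nu$, and $R=105\cdot336\,\epsilon/\ell$. Direct substitution gives

$$\delta:=\frac{\nu R}{rs}\lesssim\frac{\epsilon^2}{a\theta\sqrt M}\le\frac1{C_1},\qquad\nu\lesssim C_1\epsilon\xi^3\le C_1\sqrt{c_0}\,\sigma.\tag{17}$$

In particular, $\nu/r=\delta s/R\le\delta\ell$ and $R/r=\delta s/\nu\le\delta$. Choosing $C_1$ large and then $c_0$ small makes $\delta$ and $\nu/\sigma$ smaller than any prescribed absolute constant.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[0,2]$, vanishes outside $(-1,3)$, and has $|\chi'|\le2$. Let $u\in\mathbb R^{4n}$, viewed as four orthogonal copies of $\mathbb R^n$.

For each integer $b\ge0$, we will choose a family $z^b$ in copy $b\bmod4$. It will have sum zero, satisfy $\|z_i^b\|^2\le5M$, and satisfy property 2 of Lemma A.1. For any such choice, define

$$\zeta_i(y)=\alpha\sum_{b\ge0}\chi(y/r-b)z_i^b,\qquad\Psi_i(u,y)=\chi(\|u\|^2/r^2)\langle\zeta_i(y),u\rangle,$$

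$$f_i(u,v,y)=U(u,v)+\psi_{s,\,3\eta Ks/2}(y)+\Psi_i(u,y).$$

At most four terms of $\zeta_i$ are active at any $y$. Its derivative of order $j\le2$ therefore has norm $\lesssim\nu/r^j$. Also, $\Psi_i$ vanishes for $\|u\|\ge\sqrt3r$. The product rule gives the global bounds

$$\|\nabla\Psi_i\|\lesssim\nu,\qquad\|\nabla^2\Psi_i\|\lesssim\nu/r.$$

Since $\sum_i\Psi_i=0$, we have $F=U+\psi$. By (17), the components are $L$-smooth and their gradient variance is at most $\sigma^2$. The initial gap is at most $\Delta/4+3\Delta/8+s^2/(2\ell)\le\Delta$. So (NC) holds.

**Step 4: The clock runs steadily.** We claim that, for every admissible choice of the families, all iterates satisfy $\|u\|\le R$, and each step increases $y$ by an amount in $[\gamma s/2,3\gamma s/2]$.

Proceed by induction on the steps. While the claim holds, $y\le3\eta Ks/2$, so $\psi'=-s$. Since $R\le r$, we also have

$$\nabla_u\Psi_i=\zeta_i(y),\qquad|\partial_y\Psi_i|\lesssim\nu R/r=\delta s.$$

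For small $\delta$, the next increment of $y$ is therefore in the stated range.

To bound the next value of $u$, number the steps within the current window. In a window, $y/r$ changes by at most $3/(2M)\le\theta$, so at most five families are active. Lemma A.2 gives

$$u_t=Q_{0,t}u_0-\gamma\alpha\sum_b\ \sum_{j\le t}Q_{j,t}\,\chi(y_{j-1}/r-b)\,z^b_{i_j},$$

where $Q_{j,t}=\prod_{j<j'\le t}(1-\gamma\lambda_{j'})\in[1-2\theta,1]$. Each inner sum has norm at most $p$, by property 2. Thus

$$\|u_t\|\le\|u_0\|+5\gamma\alpha p.\tag{18}$$

At the end of the window, each inner sum has norm at most $5\theta p$. If $p<n$, this follows from $\theta\ge1/5$. If $p=n$, the window contains every index, and its coefficients differ from the constant $\chi(y_0/r-b)$ by at most $4\theta$. Subtracting that constant does not change the sum, and property 2 gives the bound.

Finally, $Q_{0,q}\le e^{-\theta/2}\le1-\theta/4$. Hence

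$$\|u_q\|\le(1-\theta/4)\|u_0\|+25\theta\gamma\alpha p.$$

So $\|u\|\le100\gamma\alpha p$ at window boundaries, and (18) gives $\|u\|\le R$ inside windows. This closes the induction.

**Step 5: Choosing the families.** Choose $z^0,z^1,\dots$ in order. Given the families with index below $b$, run SGD with all remaining families set to zero. Consider the first step taken from a point with $y>(b-1)r$, and let $k_b$ be its epoch. If there is no such step, leave all remaining families zero.

Families with index at least $b$ do not affect gradients on $\{y\le(b-1)r\}$. The trajectory before this step, and hence $k_b$, is therefore unchanged by all later choices. Obtain $z^b$ from Lemma A.1, applied to the windows of those epochs among $k_b,\dots,k_b+4M$ that exist. Each index occurs in at most $5M$ of these windows, as required.

Now take any window of the final trajectory. Suppose it starts with $y\in[br,(b+1)r)$. By Step 4, fewer than $2r/(\gamma s/2)=4Mn$ steps have passed since the step defining $k_b$. The window was therefore included in the construction of $z^b$.

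Throughout the window, $y/r-b\in[0,2]$. The projection of $\zeta_i(y)$ onto copy $b\bmod4$ is then exactly $\alpha z_i^b$. Property 3 of Lemma A.1 gives (15). Step 1 now yields $\|\nabla F(\hat w)\|\ge\epsilon$. ∎

### A.8 Proof of Theorem 3.7

**Step 1: One pair of epochs.** Let $x_0,\dots,x_{2n}$ be the iterates for $\pi_k$ followed by its reverse, and let $i_t$ be the index at step $t$. Put $\eta=2n\gamma$ and $\tau=\eta L\le1/4$. Define $G$ and $E$ as in Appendix A.2, and let $V$ be the average over all $2n$ steps.

The centered running sums of $\nabla f(x_0)$ satisfy $S_{n+t}=-S_{n-t}$. Their mean square is therefore $n^2E$, and (4) and (5) remain valid. Write $x_{2n}=x_0-\eta d$, so that

$$d-\nabla F(x_0)=\frac1{2n}\sum_{t=1}^{2n}\big(\nabla f_{i_t}(x_{t-1})-\nabla f_{i_t}(x_0)\big).$$

Replace $x_{t-1}$ by $x_0-\gamma S_{t-1}$. By (4) and (5), this changes the expression by at most

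$$\tau G+\tfrac43\tau^2(G+\sqrt E)\le\tfrac13G+\tfrac43\tau^2\sqrt E.$$

Now expand each gradient around $x_0$. The averaged remainder is at most $\rho\eta^2E/8$, and $E\le\sigma\sqrt E$.

The two visits to $i=\pi_k(t)$ are preceded by the sums $S_{t-1}$ and $-S_t$. These add up to $-(\nabla f_i(x_0)-\nabla F(x_0))$. The linear term is therefore

$$\frac\gamma{2n}\sum_i\nabla^2f_i(x_0)\big(\nabla f_i(x_0)-\nabla F(x_0)\big),$$

whose norm is at most $\tau\sigma/(4n)$. With $\Gamma=\frac43+\frac{\rho\sigma}{8L^2}$, we obtain

$$\|d-\nabla F(x_0)\|\le\tfrac13G+\frac{\tau\sigma}{4n}+\Gamma\tau^2\sqrt E.$$

Thus (6) holds for pairs of epochs, with $\delta=\tau^2\sigma^2/n^2$ and $\beta=3\Gamma^2\tau^4$.

**Step 2: Part (a).** Apply (8) to the $K/2$ pairs. The resulting bound is

$$O\Big(\frac1{\tau K}+\frac{\tau^2}{n^2}+\frac{\tau^4}{n}+\tau^{10}\Big),$$

where $\tau^4/K$ has been absorbed into the first term. Take

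$$\tau=\tfrac14\min\{(n^2/K)^{1/3},\ (n/K)^{1/5},\ K^{-1/11}\}.$$

**Step 3: Part (b).** Let $E_k^*=E_k(\nabla f(w_*))$. The seminorm property and strong convexity give

$$\sqrt E\le\sqrt{E_k^*}+L\|x_0-w_*\|\le\sqrt{E_k^*}+\kappa G.$$

Take $\eta=16\log(nK)/(\mu K)$. When $K/\log(nK)$ is large enough, $\tau\le1/4$ and $\beta\kappa^2\le1/8$. Put $e_k=F(w_{2k})-F(w_*)$. Then (7) and $G^2\ge2\mu e_k$ give

$$e_{k+1}\le(1-\eta\mu/4)e_k+\eta(\delta+\beta E_k^*).$$

Unrolling the recursion and applying Lemma 3.1 yields

$$e_{K/2}\lesssim\frac{\Delta}{(nK)^2}+\eta K\Big(\delta+\frac{\beta\sigma^2}m\Big)=\tilde O\Big(\frac1{(nK)^2}+\frac1{K^4m}\Big).$$

Finally, $1/(K^4m)\le K^{-5}+(nK)^{-2}$. ∎
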